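\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\title{One Memory at a Time: A Simpler Proof of MemQ Convergence over Provenance DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MemQ learns the values of an agent's memories by passing TD errors backward through a provenance DAG. \citet{liao2026} proved that on a fixed DAG the full-buffer update keeps the one-step fixed point, and that both the full-buffer and the random-epoch recursions converge. Their stochastic analysis uses a matrix Lyapunov equation, second moments of the iterates, and the Robbins--Siegmund theorem. We prove the whole theorem without these tools. Treating the memories from newest to oldest reduces every convergence claim to one short lemma on real sequences. Probability is used once, to show that bounded martingale differences with square-summable weights have a convergent sum. The argument also handles the clipped update that MemQ implements, for diminishing steps and for constant full-buffer steps of size at most one.
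\end{abstract}

\section{Introduction}

An LLM agent with episodic memory retrieves old memories to solve a task and then stores a new one. MemQ \citep{liao2026} records these events in a \emph{provenance DAG}. It sends the TD error of each retrieved memory along backward paths $p$ with weight $(\gamma\lambda)^{|p|}$, and every memory averages the contributions that reach it.

The main theorem of that paper, Theorem~A.1, identifies the fixed point of this update and proves convergence on a fixed DAG. Its hardest assertion is almost-sure convergence under random epochs. The original proof, which is the only earlier one we know, observes that the update matrices are triangular and concludes that their mean is positive stable. It then treats the recursion as a general linear stochastic approximation. The noise in that treatment grows with the iterate, so a quadratic potential and an almost-supermartingale theorem are brought in to control it.

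We use triangularity on each sample path instead. Once the values of all newer memories have converged, their errors have a vanishing effect on memory $i$, and a scalar recursion remains. Comparing this recursion with a fixed level $\varepsilon$ replaces the iterate by the constant $\varepsilon$ in the only noise term that contains it. The resulting noise is bounded, and no preliminary estimate on the iterates is needed.

The contributions of this note are:
\begin{enumerate}[leftmargin=*]
\item A proof of all three parts of the MemQ theorem under the original hypotheses (Theorem~\ref{thm:main}). One scalar lemma covers constant steps, diminishing steps, and random epochs. The only theorem quoted is the convergence of $L^2$-bounded martingales.
\item An extension to clipped updates (Proposition~\ref{prop:clip}), which the original theorem excludes.
\end{enumerate}

\section{Related Works}

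\subsection{Value Learning on Acyclic Graphs}

Theorem~\ref{thm:main}, including its factorization and the observation of triangularity, is due to \citet{liao2026}. We rederive that algebra in condensed form; what we replace is the convergence argument. Induction in reverse topological order was used by \citet{lubars2021} for optimistic policy iteration with acyclic transient states. At each such state they apply a scalar stochastic-approximation theorem to a family of auxiliary processes. Our induction runs in the same order, but on one fixed sample path.

\subsection{Almost-Sure Convergence in Stochastic Approximation}

The standard general tools are the almost-supermartingale theorem \citep{robbins1971} and the ODE method \citep{borkar2000}. We follow the older approach of \citet{blum1954}, which first shows that a noise series converges and then argues deterministically. The closest precedent for Lemma~\ref{lem:scalar} is the lemma on maximum recursions with which \citet{derman1959} proved Dvoretzky's theorem. \citet{vajjha2022} formalized that proof, and \citet{jiang2026} extend the lemma. Absorbing the tail of a noise series into the iterate is also a familiar device \citep{kushner2003}, and linear recursions with random matrices have been analyzed pathwise before \citep{walk1989,kouritzin1996}. Lemma~\ref{lem:scalar} adapts these classical ideas, and we prove it in full.

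\section{Problem Formulation}
\label{sec:setup}

\paragraph{Buffer and graph.}
We use the setting of \citet[Appendix~A.1]{liao2026}. A finite buffer $\mathcal T$ holds records $(A_j,c_j,R_j)$, each consisting of a retrieved set, a child memory, and a reward. The DAG $\mathcal G$ has an edge $u\to c_j$ for each $u\in A_j$, and children are strictly newer than their parents. The \emph{nonterminal} memories are those retrieved in some record. They are numbered $1,\dots,n$ from oldest to newest, and their values form a vector $q\in\mathbb R^n$. Every other memory $c$ is \emph{terminal} and has a fixed score $g_c$. Put $v_c(q)=q_c$ for nonterminal $c$ and $v_c(q)=g_c$ for terminal $c$. We assume $|R_j|\le R_{\max}$ and $|g_c|\le G_{\max}$.

Fix $\gamma\in[0,1)$, $\lambda\in[0,1]$, and a set of lengths $\mathcal L\subseteq\{0,\dots,D\}$ containing $0$. Write $\beta=\gamma\lambda$, with $\beta^0=1$. The backward paths from $u$ to $i$ with length in $\mathcal L$ form the set $\mathcal P_{\mathcal L}(u\rightsquigarrow i)$.

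\paragraph{The update.}
An \emph{epoch} is a finite list of records from $\mathcal G$, with rewards bounded as above. The full buffer is one example. A \emph{contribution to $i$} is a triple $(j,u,p)$ in which $j$ is a record of the epoch, $u\in A_j$, and $p\in\mathcal P_{\mathcal L}(u\rightsquigarrow i)$. Let $N_i$ count these triples, and let $n_i$ count those with $|p|=0$, that is, the records that retrieve $i$. The MemQ direction at $i$ is the average over its contributions,
\begin{equation}
\label{eq:update}
h_i(q)=\frac1{N_i}\sum_{(j,u,p)}\beta^{|p|}\bigl(R_j+\gamma v_{c_j}(q)-q_u\bigr).
\end{equation}
If $N_i=0$, both $h_i$ and $n_i/N_i$ are taken to be zero. The map $h$ is affine, and we write $h(q)=b-Hq$. From now on $h,b,H,n_i,N_i$ refer to the full buffer, for which $0<n_i\le N_i$. A subscript $t$ marks the corresponding quantities for epoch $t$.

\paragraph{Full-buffer notation.}
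Set $C=\diag(N_i)$, $D_n=\diag(n_i)$, and
\[
W_{iu}=\sum_{p\in\mathcal P_{\mathcal L}(u\rightsquigarrow i)}\beta^{|p|},
\qquad
P_{uv}=\frac{|\{j:u\in A_j,\ c_j=v\}|}{n_u},
\qquad
\bar r_u=\frac1{n_u}\sum_{j:u\in A_j}\bigl(R_j+\gamma v_{c_j}(0)\bigr).
\]

\section{Method}

Our tool is the following deterministic lemma. The symbol $o(\alpha_t)$ stands for $\alpha_t$ times a sequence that tends to zero, and series need not converge absolutely.

\begin{lemma}[Comparison with a fixed level]
\label{lem:scalar}
Let $d>0$, $\alpha_t>0$, and $\sum_t\alpha_t=\infty$. Suppose that real sequences $x_t,\theta_t,w_t$ satisfy, for all large $t$,
\begin{equation}
\label{eq:scalar}
x_{t+1}\le(1-\theta_t)x_t+w_t+o(\alpha_t),\qquad 0\le\theta_t\le1.
\end{equation}
If $\sum_t w_t$ and $\sum_t(\theta_t-d\alpha_t)$ converge, then $\limsup_t x_t\le0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. The convex combination $(1-\theta_t)x_t+\theta_t\varepsilon$ is at most $\max\{x_t,\varepsilon\}$, so
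\begin{equation}
\label{eq:level}
x_{t+1}\le\max\{x_t,\varepsilon\}-\varepsilon\theta_t+w_t+o(\alpha_t).
\end{equation}
The tails $\rho_t=\sum_{s\ge t}[w_s-\varepsilon(\theta_s-d\alpha_s)]$ tend to zero. Put $y_t=x_t+\rho_t$ and add $\rho_{t+1}$ to both sides of Eq.~\ref{eq:level}. For all large $t$,
\[
y_{t+1}\le\max\{y_t,\varepsilon+\rho_t\}-\varepsilon d\alpha_t+o(\alpha_t)
\le\max\{y_t,2\varepsilon\}-\tfrac12\varepsilon d\alpha_t.
\]
Since $\sum_t\alpha_t=\infty$, the sequence $y_t$ cannot remain above $2\varepsilon$. Once it is at most $2\varepsilon$, it stays so. Hence $\limsup_t x_t=\limsup_t y_t\le2\varepsilon$, and we let $\varepsilon\downarrow0$.
\end{proof}

The two series will be handled by the $L^2$ martingale convergence theorem \citep[Section~12.1]{williams1991}: \emph{if $(\mathcal F_t)$ is a filtration, $X_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[X_t\mid\mathcal F_t]=0$, and $\sum_t\mathbb E X_t^2<\infty$, then $\sum_tX_t$ converges almost surely.}

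\section{Theoretical Analysis}

\subsection{Convergence}

Call a deterministic step sequence \emph{diminishing} if $\alpha_t>0$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^2<\infty$. It need not be monotone.

\begin{theorem}[{\citealp[Theorem~A.1]{liao2026}}]
\label{thm:main}
In the setting of Section~\ref{sec:setup}:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=4pt]
\item The full-buffer coefficients are $H=C^{-1}WD_n(I-\gamma P)$ and $b=C^{-1}WD_n\bar r$. The update has exactly one fixed point,
\[
q_{\mathcal G}^\dagger=(I-\gamma P)^{-1}\bar r=\sum_{k=0}^{n-1}\gamma^kP^k\bar r,
\]
which it shares with the depth-zero update. For a given buffer and terminal scores, this point does not depend on $\lambda$ or $\mathcal L$, and it is unchanged if $C$ is replaced by any positive diagonal matrix.

\item The matrix $H$ is upper triangular and has eigenvalues $n_i/N_i\in(0,1]$. For every $q_0\in\mathbb R^n$, the iterates $q_{t+1}=q_t+\alpha_th(q_t)$ tend to $q_{\mathcal G}^\dagger$ if the steps are diminishing, or if $\alpha_t\equiv\alpha$ with $0<\alpha<2/\max_i(n_i/N_i)$. The latter range contains $(0,2)$.

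\item For random epochs, let $q_{t+1}=q_t+\alpha_t(b_t-H_tq_t)$. The coefficients obey
\[
\|H_t\|_\infty\le1+\gamma,\qquad\|b_t\|_\infty\le R_{\max}+\gamma G_{\max}.
\]
Write $\mathcal F_t$ for the history before epoch $t$. Suppose that, for deterministic $\bar H,\bar b$ and all $t,i$,
\[
\mathbb E[H_t\mid\mathcal F_t]=\bar H,\qquad
\mathbb E[b_t\mid\mathcal F_t]=\bar b,\qquad
d_i:=\mathbb E[n_{t,i}/N_{t,i}\mid\mathcal F_t]>0.
\]
Then for diminishing steps and every $q_0\in\mathbb R^n$, almost surely $q_t\to\bar H^{-1}\bar b$ and $\sup_t\|q_t\|<\infty$. The limit equals $q_{\mathcal G}^\dagger$ when $(\bar H,\bar b)=(H,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Coefficients.} Consider one summand of Eq.~\ref{eq:update}, in any epoch. We have $i\le u$, with equality exactly when $|p|=0$, and $c_j$ is either terminal or greater than $u$. The summand therefore involves no $q_k$ with $k<i$, and its coefficient of $q_i$ is $-\mathbf 1\{|p|=0\}$. Since $\beta^{|p|}\le1$, its linear coefficients have absolute sum at most $1+\gamma$, and its constant term has modulus at most $R_{\max}+\gamma G_{\max}$. Averaging gives the two bounds in (iii) and shows that $H_t$ is upper triangular with $(H_t)_{ii}=n_{t,i}/N_{t,i}$. For the full buffer, this is the first assertion of (ii).

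\medskip
\emph{Fixed point.} Grouping Eq.~\ref{eq:update} by $u$ gives
\[
h(q)=C^{-1}WD_n(\bar r+\gamma Pq-q).
\]
Here $W$ is upper triangular with unit diagonal. So for any positive diagonal $C$, the equation $h(q)=0$ is equivalent to $(I-\gamma P)q=\bar r$, which involves none of $\lambda,\mathcal L,C$. As $P$ is strictly upper triangular, $P^n=0$, and the unique solution is the stated finite sum. The depth-zero update is the case $\mathcal L=\{0\}$. Part (i) follows.

\medskip
\emph{Random epochs.} The mean $\bar H$ is upper triangular with diagonal entries $d_i>0$, so $q^\dagger=\bar H^{-1}\bar b$ exists. Put $\zeta_t=b_t-H_tq^\dagger$. Both $\zeta_{t,i}$ and $(H_t)_{ii}-d_i$ are uniformly bounded martingale differences. Since $\sum_t\alpha_t^2<\infty$, the $2n$ series
\begin{equation}
\label{eq:series}
\sum_t\alpha_t\zeta_{t,i},\qquad\sum_t\alpha_t\bigl((H_t)_{ii}-d_i\bigr)\qquad(1\le i\le n)
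\end{equation}
converge almost surely. Fix a sample path on which they do. The error $e_t=q_t-q^\dagger$ satisfies
\begin{equation}
\label{eq:coordinate}
e_{t+1,i}=\bigl(1-\alpha_t(H_t)_{ii}\bigr)e_{t,i}+\alpha_t\zeta_{t,i}-\alpha_t\sum_{k>i}(H_t)_{ik}e_{t,k}.
\end{equation}
We show that $e_{t,i}\to0$ for $i=n,n-1,\dots,1$ in turn. The last term of Eq.~\ref{eq:coordinate} is absent for $i=n$. For smaller $i$ it is $o(\alpha_t)$, by the induction hypothesis and the bound on $H_t$. Also $\theta_t=\alpha_t(H_t)_{ii}$ lies in $[0,1]$ for large $t$. Lemma~\ref{lem:scalar}, applied with $d=d_i$ and with both signs in $(x_t,w_t)=\pm(e_{t,i},\alpha_t\zeta_{t,i})$, gives $e_{t,i}\to0$.

Thus $q_t\to q^\dagger$, and a convergent sequence is bounded. Since $H^{-1}b=q_{\mathcal G}^\dagger$ by (i), part (iii) is complete.

\medskip
\emph{Full buffer.} For diminishing steps, apply (iii) with every epoch equal to $\mathcal T$. For a constant step, Eq.~\ref{eq:coordinate} holds with $H_t=H$, $q^\dagger=q_{\mathcal G}^\dagger$, and $\zeta_t=0$. The same induction applies, now using Lemma~\ref{lem:scalar} with $x_t=|e_{t,i}|$, $w_t=0$, $\theta_t\equiv\theta=1-|1-\alpha H_{ii}|\in(0,1]$, and $d=\theta/\alpha$. Part (ii) follows.
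\end{proof}

\paragraph{Remark.}
Table~\ref{tab:comparison} compares the two convergence arguments. The savings come from using the triangularity of every $H_t$, which MemQ guarantees. The Lyapunov argument has the advantage of applying also to non-triangular recursions with a positive stable mean.

\begin{table}[ht]
\centering
\caption{Ingredients of the convergence proofs for parts (ii) and (iii).}
\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
 & \citet{liao2026} & This proof\\
\midrule
Quantity tracked & $e_t^\top Se_t$, where $\bar H^\top S+S\bar H=I$ & One coordinate of $e_t$\\
Noise & Grows with the iterate & Uniformly bounded\\
Moments of the iterates & Second moments and a drift inequality & None\\
Probability theorem & Robbins--Siegmund & $L^2$ martingale convergence\\
Constant steps & Separate spectral-radius argument & Same lemma and induction\\
\bottomrule
\end{tabular}
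\end{table}

\subsection{Clipped Updates}

The MemQ algorithm clips each increment before applying it. For $\kappa>0$, let $\clip(z)=\max\{-\kappa,\min\{z,\kappa\}\}$, acting coordinatewise on vectors.

\begin{proposition}[Convergence with clipping]
\label{prop:clip}
Replace the recursion by $q_{t+1}=q_t+\clip\bigl(\alpha_t(b_t-H_tq_t)\bigr)$. Then Theorem~\ref{thm:main}(iii) remains true. With the full buffer, $q_t\to q_{\mathcal G}^\dagger$ for diminishing steps and for every constant step $0<\alpha\le1$.
\end{proposition}

\begin{proof}
Repeat the induction for random epochs, with the same $x_t,\theta_t,w_t$. For the full buffer, take $\bar H=H$ and $\bar b=b$, so that the series in Eq.~\ref{eq:series} vanish term by term. In every case $\theta_t\in[0,1]$ for large $t$. Because $\clip$ is odd,
\[
x_{t+1}=x_t+\clip(z_t-\theta_tx_t),\qquad z_t=w_t+o(\alpha_t)\to0.
\]
The function $\clip$ is nondecreasing and $1$-Lipschitz, so $x\mapsto x+\clip(z_t-\theta_tx)$ is nondecreasing. Fix $0<\varepsilon<\kappa$ and let $m_t=\max\{x_t,\varepsilon\}$. For large $t$ we have $|z_t|\le\kappa-\varepsilon$, and hence
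\[
x_{t+1}\le m_t+\clip(z_t-\theta_tm_t)\le m_t+\clip(z_t-\theta_t\varepsilon)=m_t-\varepsilon\theta_t+z_t.
\]
This is Eq.~\ref{eq:level}, the only consequence of Eq.~\ref{eq:scalar} that the proof of Lemma~\ref{lem:scalar} uses. The induction therefore goes through as before.
\end{proof}

\section{Conclusion}

On a fixed provenance DAG, the update of a memory depends only on its own value and the values of newer memories. This ordering and one scalar comparison give every convergence statement in the MemQ theorem, and they extend to clipped increments. Like the original theorem, these results concern a fixed graph and do not address a memory store that grows during learning.

\begin{thebibliography}{99}

\bibitem[Blum(1954)]{blum1954}
J.~R. Blum. Approximation methods which converge with probability one. \emph{Annals of Mathematical Statistics}, 25(2):382--386, 1954.

\bibitem[Borkar and Meyn(2000)]{borkar2000}
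V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM Journal on Control and Optimization}, 38(2):447--469, 2000.

\bibitem[Derman and Sacks(1959)]{derman1959}
C.~Derman and J.~Sacks. On Dvoretzky's stochastic approximation theorem. \emph{Annals of Mathematical Statistics}, 30:601--606, 1959.

\bibitem[Jiang and Xiao(2026)]{jiang2026}
T.~Jiang and L.~Xiao. Second-moment stochastic approximation methods. arXiv:2609.36600, 2026.

\bibitem[Kouritzin(1996)]{kouritzin1996}
M.~A. Kouritzin. On the convergence of linear stochastic approximation procedures. \emph{IEEE Transactions on Information Theory}, 42(4):1305--1309, 1996.

\bibitem[Kushner and Yin(2003)]{kushner2003}
H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[Liao et~al.(2026)]{liao2026}
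J.~Liao, H.~Shi, R.~Zhou, J.~Wang, S.~Zhang, W.~Zhang, Y.~Wen, Z.~Li, F.~Xiong, B.~Tang, W.~Zhang, and M.~Wen. MemQ: Integrating Q-learning into self-evolving memory agents over provenance DAGs. arXiv:2605.08374, 2026.

\bibitem[Lubars et~al.(2021)]{lubars2021}
J.~Lubars, A.~Winnicki, M.~Livesay, and R.~Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. arXiv:2102.00030, 2021.

\bibitem[Robbins and Siegmund(1971)]{robbins1971}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem[Vajjha et~al.(2022)]{vajjha2022}
K.~Vajjha, B.~Trager, A.~Shinnar, and V.~Pestun. Formalization of a stochastic approximation theorem. arXiv:2202.05959, 2022.

\bibitem[Walk and Zsid\'o(1989)]{walk1989}
H.~Walk and L.~Zsid\'o. Convergence of the Robbins--Monro method for linear problems in a Banach space. \emph{Journal of Mathematical Analysis and Applications}, 139:152--177, 1989.

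\bibitem[Williams(1991)]{williams1991}
D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
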